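# Sequential Decision Problems with Self-Selected Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-armed bandits in which the chance of observing a reward depends on the reward itself and no covariates are available. The arms share one unknown response curve, up to scale, and one arm stochastically dominates the others. Mean rewards are then generally not identified, and the Upper Confidence Bound (UCB) algorithm and its doubly-robust version can target the wrong arm. I show that $\widetilde O(\sqrt T)$ regret is nevertheless attainable. With $A$ arms and a log response curve of total variation at most $V$, the minimax regret is of order $\min\{T,e^{V/2}\sqrt{AT}\}$, up to a factor $\sqrt{\ln T}$. More generally, a single formula gives the minimax regret, up to logarithms, under any convex measure of variation, and every exponent of $T$ between $1/2$ and $1$ occurs. For log curves with modulus of continuity $\omega$, sublinear regret is possible if and only if Osgood's condition $\int_0^1 dh/\omega(h)=\infty$ holds.

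## 1 Introduction

A decision-maker who learns from voluntary feedback hears from a selected part of the population. Palomba (2025) formalizes this difficulty as a bandit with missing rewards and shows that reward-dependent missingness can give UCB linear regret. His remedy, DR-UCB, assumes that observed covariates account for all of the dependence between a reward and its being missing.

His leading example, a platform that solicits reviews, suggests a harder problem. A user may write a review *because* she is delighted or annoyed, and then no covariate removes the selection. The example also contains structure that his model leaves unused. Every action is tried on the same population, so the curve linking satisfaction to the propensity to respond is plausibly the same for all actions. **If all arms are distorted by the same unknown curve, can the best one still be found, and at what cost?**

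Comparing observed averages does not work. Let arm 1 pay $3/4$ or $1$ and arm 2 pay $1/2$ or $1$, with equal probabilities. Suppose a reward of $1/2$ is reported a quarter of the time and all others always. Arm 1 stochastically dominates arm 2, yet the observed means are $7/8$ and $9/10$. Without covariates, these are the quantities that UCB and DR-UCB estimate.

I answer the question for bandits that have a stochastically dominant arm. This covers additive treatment effects with an unknown noise law, and regret is linear if the condition is simply dropped. The answer depends on how much the response curve $s$ can oscillate. Suppose that $\sum_i\Phi(|\ln s(r_i)-\ln s(r_{i-1})|)\le1$ along all increasing sequences, for a convex function $\Phi$. Up to logarithmic factors, the minimax regret is then $T\min\{1,\Psi\}$, where $\Psi$ solves

$$\int_{\sqrt{A/T}}^{\Psi}\frac{\Phi(x)}{x^2}\,dx=\frac12 .$$

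Monotone, U-shaped and Lipschitz curves therefore leave the $\sqrt T$ rate intact, as does any curve on a finite rating scale. Hölder curves of any order $\gamma<1$ force linear regret. The break at $\gamma=1$ persists under additive effects, where the minimax regret for $\gamma<1$ has exact order $T/(\ln T)^{1/(1-\gamma)}$.

### 1.1 Related Work

Besides Palomba (2025), the closest paper is Mahrooghi, Moradi, Akbari and Kiyavash (2024). They obtain $\widetilde O(\sqrt T)$ regret with outcomes missing not at random, using finitely supported rewards, an observed mediator, and a completeness condition with a bounded condition number. Both papers allow arm-specific mechanisms, and both work by identifying the means. The present results need no auxiliary variable, allow arbitrary reward distributions on $[0,1]$, and give matching bounds although the means are not identified. Lancewicki, Segal, Koren and Mansour (2021) study the related problem of reward-dependent delays.

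The ingredients of my model come from the offline literature. Tang, Little and Raghunathan (2003) and d'Haultfœuille (2010) study selection that depends on the outcome alone. Liang and Qin (2000) allow a product of an outcome term and a regressor term. Point identification in this literature rests on parametric structure or on completeness, and completeness fails here once rewards take more values than there are arms. Dominance follows from the monotone treatment response assumption of Manski (1997). For binary outcomes, the ranking of the arms is preserved by the classical invariance of the odds ratio; see Jun and Lee (2024). Ma, Verchand, Berrett, Wang and Samworth (2024) consider a single sample whose observation probability is arbitrary but bounded below. They find logarithmic rates for a Gaussian mean and non-vanishing risk in nonparametric classes.

It is classical that a common reweighting preserves the likelihood-ratio order and need not preserve first-order dominance; see Whitt (1980). Lemma 1 below quantifies how far it can *reverse* dominance. Its proof borrows the idea behind Osgood's (1898) uniqueness theorem for differential equations. The notion of $\Phi$-variation is due to Young (1937). The algorithms build on successive elimination (Even-Dar, Mannor and Mansour, 2006) and UCB (Auer, Cesa-Bianchi and Fischer, 2002).

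### 1.2 Organization of the Paper

Section 2 presents the model and two algorithms. Section 3 gives the upper bound, the lower bound and the additive case. Section 4 lists open questions. Proofs are in the supplement.

### 1.3 Notation

Fix $\underline q\in(0,1)$ and integers $2\le A\le T$, and set

$$\Gamma:=1/\underline q,\qquad \varepsilon:=\sqrt{A/T},\qquad \ell:=\ln(8AT^3).$$

Unless stated otherwise, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\underline q$.

A *gauge* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The ratio $\Phi(x)/x$ is then nondecreasing. For a function or finite sequence $u$, let $\mathsf{Var}_\Phi(u):=\sup\sum_i\Phi(|u(r_i)-u(r_{i-1})|)$, with the supremum over finite increasing sequences of arguments. Define $J$ and $\Psi$ by

$$J(x,y):=\int_x^y\frac{\Phi(z)}{z^2}\,dz,\qquad J(x,\Psi(x))=\frac12 .$$

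The function $\Psi$ is increasing, and $\Psi(0+)=0$ if and only if $J(0,1)=\infty$. For $x\le y$ and $\kappa\ge1$ one has $J(\kappa x,\kappa y)\ge J(x,y)$. Hence

$$x\le\Psi(x),\qquad \Psi(\kappa x)\le\kappa\Psi(x)\quad\text{for }\kappa\ge1.\tag{1}$$

## 2 Problem Setup and Preliminaries

**Setting.** Each pull of arm $a\in\{1,\dots,A\}$ produces an independent copy of $(R_a,C_a)$. The reward $R_a\in[0,1]$ has law $\mu_a$ and mean $\theta_a$. It is always earned, but it is seen only if $C_a=1$.

**Decision-maker.** A policy $\pi$ picks the arm $A_t$ in round $t$, possibly at random, from past actions and feedback. After $T$ rounds, $P_a$ is the number of pulls of arm $a$ and $N_a$ is the number of its rewards that were seen. The successive observed rewards of arm $a$ are $Y_{a,1},Y_{a,2},\dots$

**Regret.** With $\Delta_a:=\max_b\theta_b-\theta_a$, the expected regret in a bandit $\nu$ is $\mathsf{Regret}_T(\pi;\nu):=\sum_a\Delta_a\mathbb E_\nu[P_a]$.

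**Goal.** I seek the order of $\mathsf{Regret}^\star_T(\mathcal C):=\inf_\pi\sup_{\nu\in\mathcal C}\mathsf{Regret}_T(\pi;\nu)$ over the class $\mathcal C_\Phi$ defined by three assumptions.

**Assumption 1 (Common Response Curve).** There are a Borel function $s:[0,1]\to[\underline q,1]$ and constants $c_a>0$ such that $\mathbb P[C_a=1\mid R_a=r]=c_as(r)\in[\underline q,1]$ for all $a$ and $r$.

**Assumption 2 (Dominant Arm).** Some arm $a^\star$ satisfies $\mu_{a^\star}[0,r]\le\mu_a[0,r]$ for all $a$ and $r$.

**Assumption 3 (Variation).** The curve $s$ lies in $\mathcal S_\Phi:=\{s:[0,1]\to[\underline q,1]\text{ Borel}:\mathsf{Var}_\Phi(\ln s)\le1\}$.

The decision-maker knows $T$, $\underline q$ and $\Phi$. The unknown constants $c_a$ let actions differ in how much feedback they attract overall.

For $\Phi(x)=x/V$, Assumption 3 bounds the total variation of $\ln s$ by $V$. Every U-shaped curve qualifies with $V=2\ln\Gamma$. Every curve on a $K$-point rating scale qualifies with $V=(K-1)\ln\Gamma$.

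### 2.1 Algorithms

#### 2.1.1 Dominance Elimination

For a candidate curve $s'$, the reweighted empirical law of arm $a$ is

$$\widehat\mu^{\,s'}_{a,n}(B):=\frac{\sum_{i\le n}\mathbf 1[Y_{a,i}\in B]/s'(Y_{a,i})}{\sum_{i\le n}1/s'(Y_{a,i})}.$$

For laws $\alpha,\beta$ on $[0,1]$, write $\alpha\succeq_\eta\beta$ if, for all $r$,

$$\sqrt{\alpha[0,r]}\le\sqrt{\beta[0,r]}+\eta\qquad\text{and}\qquad\sqrt{\beta(r,1]}\le\sqrt{\alpha(r,1]}+\eta .$$

This is stochastic dominance with a tolerance that tightens in the tails. Set $\eta_n:=6\sqrt{\Gamma\ell/n}$.

> **Algorithm 1 ($\pi^{\mathsf{DE}}$).** Start with all arms active. For $n=1,2,\dots$, until $T$ rounds have elapsed:
>
> 1. Pull each active arm until its $n$th reward is observed.
> 2. Call an active arm $a$ *defensible* if, for each active $b$, some $s'\in\mathcal S_\Phi$ gives $\widehat\mu^{\,s'}_{a,n}\succeq_{\eta_n}\widehat\mu^{\,s'}_{b,n}$.
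> 3. If at least one arm is defensible, deactivate those that are not.

The algorithm does not estimate $s$. It keeps an arm as long as each rival looks no better under some admissible curve. Step 2 involves only the values of $s'$ at the $2n$ observed points.

#### 2.1.2 Tilted UCB

> **Algorithm 2 ($\pi^{\mathsf{Tilt}}$, with parameter $\lambda>0$).** In each round, pull an arm with the largest index. An arm with $n$ observed rewards has index $+\infty$ if $n=0$, and otherwise
> $$\ln\frac{\sum_{i\le n}e^{\lambda Y_{a,i}}}{\sum_{i\le n}e^{-\lambda Y_{a,i}}}+e^\lambda\sqrt{\frac{2\ell}{n}} .$$

This index shows why ranking can be easier than estimation. Its population version is

$$I_a:=\ln\mathbb E[s(R_a)e^{\lambda R_a}]-\ln\mathbb E[s(R_a)e^{-\lambda R_a}].$$

If $\ln s$ is $L$-Lipschitz and $\lambda>L$, then $s(r)e^{\lambda r}$ is increasing and $s(r)e^{-\lambda r}$ is decreasing. The dominant arm therefore maximizes $I_a$, whichever such curve is the true one.

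## 3 Multi-armed Bandits with a Common Response Curve

I first record that neither of the two structural assumptions can simply be removed.

**Proposition 1.** *Fix a gauge $\Phi$. If Assumption 2 is dropped, or if different arms may have different curves in $\mathcal S_\Phi$, the minimax regret is at least $cT$ for some $c=c(\Phi,\underline q)>0$.*

The proof also gives two bandits in $\mathcal C_\Phi$ with identical feedback laws and different means. Consistent estimation of $\theta_a$ over $\mathcal C_\Phi$ is therefore impossible.

### 3.1 Upper Bound

Suppose one admissible curve makes an arm look dominant and another makes its rival look dominant. The next lemma says that the two arms must then be close.

**Lemma 1 (Stability of the Order).** *Let $s,s'\in\mathcal S_\Phi$ and $\eta\in(0,1]$. Let $\alpha,\beta$ be finitely supported laws on $[0,1]$, and let $\alpha',\beta'$ be the laws proportional to $(s/s')\alpha$ and $(s/s')\beta$. If $\alpha\succeq_\eta\beta$ and $\beta'\succeq_\eta\alpha'$, then*

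$$\sup_r\big(\beta[0,r]-\alpha[0,r]\big)\lesssim\Psi(\eta).$$

The proof follows the gap between the two distribution functions as $r$ moves across $[0,1]$. Under both orderings, the gap can grow only where $s/s'$ oscillates. Growing from $\eta$ to $y$ uses about $J(\eta,y)$ of the available variation, and the gap must close again by $r=1$. This gives $2J(\eta,y)\le1$.

The lemma is deterministic and applies directly to empirical laws. The search over $\mathcal S_\Phi$ therefore carries no entropy cost.

**Theorem 1.** *For every gauge $\Phi$ and every $\nu\in\mathcal C_\Phi$,*

$$\mathsf{Regret}_T(\pi^{\mathsf{DE}};\nu)\lesssim T\,\Psi(\varepsilon\sqrt\ell)\le\sqrt\ell\;T\,\Psi(\varepsilon).$$

**Remark 1.** The proof uses only the ordering of rewards. It bounds the regret with $\Delta_a$ replaced by $\mathsf{KS}_a:=\sup_r(\mathbb P[R_a\le r]-\mathbb P[R_{a^\star}\le r])$, and so carries over to real-valued rewards. For the $\sigma$-sub-Gaussian rewards of Palomba (2025) with $|\theta_a|\le\overline K$, integrating the tails gives $\Delta_a\le2(\overline K+\sigma\sqrt{2\ln T})\,\mathsf{KS}_a+2\sigma/T$.

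### 3.2 Lower Bound

**Theorem 2.** *Let $\overline\Psi:=\min\{1,\Psi(\varepsilon)\}$.*

*(a) For every gauge, $\mathsf{Regret}^\star_T(\mathcal C_\Phi)\gtrsim T\,\overline\Psi/\ln(e\overline\Psi/\varepsilon)$.*

*(b) If $\Phi(x)=x/V$, then $\mathsf{Regret}^\star_T(\mathcal C_\Phi)\gtrsim\min\{T,e^{V/2}\sqrt{AT}\}$.*

*(c) If $J(0,1)<\infty$, then $\mathsf{Regret}^\star_T(\mathcal C_\Phi)\ge cT$ for some $c=c(\Phi,\underline q)>0$.*

*All three bounds hold over the subclass in which every $c_a=1$ and $\Phi(|\ln s(r)-\ln s(r')|)\le2|r-r'|$ for all $r,r'$.*

Theorems 1 and 2 show that the minimax regret is $T\overline\Psi$ up to logarithmic factors, uniformly over gauges. Table 1 evaluates it in three cases. In the second row, the exponent of $T$ runs through all of $(1/2,1)$ as $L$ runs through $(0,\infty)$.

**Table 1: Minimax regret for three gauges.**

| $\Phi(x)$ | Minimax regret | Precision |
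|---|---|---|
| $x/V$ | $\min\{T,e^{V/2}\sqrt{AT}\}$ | factor $\sqrt{\ln T}$, uniformly in $V$ |
| $x/(L\ln(e/x))$ on $(0,1]$, extended convexly | $T(A/T)^{\frac12e^{-L/2}}$ | logarithmic factors |
| $x^p$, $p>1$ | $T$ | constants depending on $p,\underline q$ |

**Corollary 1.** *Fix $A$. The minimax regret over $\mathcal C_\Phi$ is $o(T)$ if $\int_0^1\Phi(x)x^{-2}dx=\infty$, and is of order $T$ otherwise.*

*Alternatively, let $\omega$ be a concave increasing bijection of $[0,\infty)$, and replace Assumption 3 by $|\ln s(r)-\ln s(r')|\le\omega(|r-r'|)$. The minimax regret is then $o(T)$ if*

$$\int_0^1\frac{dh}{\omega(h)}=\infty,$$

*and is of order $T$ otherwise.*

### 3.3 Additive Effects

The hard instances in Theorem 2 have arms of different shapes. Hölder curves remain very costly even when the arms differ only by a shift. Let $\mathcal C^{\mathsf{add}}_{\gamma,L}$ consist of the bandits that satisfy Assumption 1 with $|\ln s(r)-\ln s(r')|\le L|r-r'|^\gamma$ and whose reward laws are translates of one unknown law.

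**Theorem 3.** *Let $L>0$, and let constants depend on $(\gamma,L,\underline q)$.*

*(a) If $\gamma=1$, then $\pi^{\mathsf{Tilt}}$ with $\lambda=2L$ has regret $O(\sqrt{AT\ell})$ on $\mathcal C^{\mathsf{add}}_{1,L}$.*

*(b) If $\gamma\in(0,1)$, $A\le\sqrt T$ and $T$ is large enough, then*

$$\mathsf{Regret}^\star_T(\mathcal C^{\mathsf{add}}_{\gamma,L})\asymp\frac{T}{(\ln T)^{1/(1-\gamma)}},$$

*and $\pi^{\mathsf{Tilt}}$ with $\lambda=\frac18\ln T$ attains this order.*

## 4 Conclusion

When the arms share a response curve and one of them is dominant, low regret does not require correcting the selection bias. Its cost is governed by the variation of the curve, and Osgood's condition marks the boundary of learnability. Three questions remain open: removing the logarithmic gaps, adapting to an unknown gauge, and solving the feasibility problem in Algorithm 1 efficiently for general $\Phi$. I have not optimized the dependence on $\underline q$.

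---

# Supplement

## SA1 Auxiliary Lemmas

The observed rewards $Y_{a,1},Y_{a,2},\dots$ can be taken i.i.d. with law proportional to $s\mu_a$. Each pull is observed with probability at least $\underline q$, so $\mathbb E[N_a]\ge\underline q\,\mathbb E[P_a]$. Therefore

$$\mathsf{Regret}_T(\pi;\nu)\le\Gamma\,\mathbb E\Big[\sum_a\Delta_aN_a\Big].\tag{2}$$

The first lemma requires concentration only at the true curve.

**Lemma SA-1.** *With probability at least $1-1/T$, for all $a$, all $n\le T$, and all sets $B$ of the form $[0,r]$ or $(r,1]$,*

$$\Big|\sqrt{\widehat\mu^{\,s}_{a,n}(B)}-\sqrt{\mu_a(B)}\Big|\le\eta_n/2 .$$

The second is the growth estimate behind Lemma 1.

**Lemma SA-2.** *Let $u_1,\dots,u_m\in[-\ln\Gamma,\ln\Gamma]$. Suppose that $F_i\ge0\ge G_i$ for $0\le i\le m$, and that*

$$F_i-F_{i-1}=d_i,\qquad G_i-G_{i-1}=e^{2u_i}d_i .$$

*Put $W_i:=F_i-G_i$. For every $h>0$ there is $h'\ge h$ such that*

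$$J(h,h')\le\mathsf{Var}_\Phi(u_1,\dots,u_m)\qquad\text{and}\qquad W_m\lesssim h'\Big(\frac{W_0}{h}+\sum_{i=1}^m|d_i|\Big).$$

The third turns an oscillating curve into a regret lower bound. Let $\bar\delta:=\frac14\min\{1,\ln\Gamma\}$.

**Lemma SA-3.** *Let $k\ge0$, and let $\delta_1,\dots,\delta_k\in(0,\bar\delta]$ satisfy $\sum_i\Phi(\delta_i)\le1/4$. Let $0<x_0\le\varepsilon$ and $x_i:=x_{i-1}e^{2\delta_i}$. Over the subclass described in Theorem 2, the minimax regret is*

$$\gtrsim\frac{Tx_k}{1+\sum_{i=0}^kx_i}.$$

## SA2 Proofs

### SA2.1 Proof of Lemma SA-1

Fix $a$ and $n$. Let $w:=(\int s\,d\mu_a)/s\le\Gamma$ and $X(B):=n^{-1}\sum_{i\le n}w(Y_{a,i})\mathbf 1[Y_{a,i}\in B]$. The mean of $X(B)$ is $p:=\mu_a(B)$.

By Chernoff's bound for variables in $[0,\Gamma]$, the probability that $X(B)$ reaches a level $t$, on either side of $p$, is at most $\exp\{-\frac n\Gamma(t\ln\frac tp-t+p)\}$. Moreover, $t\ln\frac tp-t+p\ge(\sqrt t-\sqrt p)^2$. With $x:=\sqrt{\Gamma\ell/n}$, it follows that $|\sqrt{X(B)}-\sqrt p|\le x$ except with probability $2e^{-\ell}$.

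Apply this to $\emptyset$, $[0,1]$, the sets $[0,t_j)$ and $[0,t_j]$, and their complements, where $t_j$ is the $j/n$ quantile of $\mu_a$ and $1\le j<n$. There are at most $4n$ such sets. The total failure probability over all $a$ and $n$ is at most $8AT^2e^{-\ell}=1/T$.

Every $B$ in the statement lies between two of these sets whose $\mu_a$-masses differ by at most $1/n$. Hence $|\sqrt{X(B)}-\sqrt{\mu_a(B)}|\le x+n^{-1/2}\le2x$. Finally, $\widehat\mu^{\,s}_{a,n}(B)=X(B)/X([0,1])$, so

$$\Big|\sqrt{\widehat\mu^{\,s}_{a,n}(B)}-\sqrt{X(B)}\Big|\le\Big|1-\sqrt{X([0,1])}\Big|\le x .$$

The total error is at most $3x=\eta_n/2$. ∎

### SA2.2 Proof of Lemma SA-2

If $m=0$, take $h'=h$. Otherwise, approximate $u$ by a sequence $v$ that moves only when the error exceeds a growing tolerance. Put $(v_0,h_0):=(u_1,h)$. For $i\ge1$, let $\delta_i:=|u_i-v_{i-1}|\le2\ln\Gamma$ and

$$(v_i,h_i):=\begin{cases}(v_{i-1},\,h_{i-1})&\text{if }\delta_i\le\Gamma^2h_{i-1},\\ (u_i,\;h_{i-1}e^{\delta_i})&\text{otherwise.}\end{cases}$$

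In both cases, $|u_i-v_i|\le\Gamma^2h_i$ and $h_i/h_{i-1}=e^{|v_i-v_{i-1}|}$.

At a step of the second kind, $h_i\le\Gamma^2h_{i-1}<\delta_i$. Therefore

$$J(h_{i-1},h_i)\le\frac{\Phi(\delta_i)}{\delta_i}\ln\frac{h_i}{h_{i-1}}=\Phi(\delta_i).$$

The numbers $\delta_i$ at these steps are the absolute increments of $u$ along a subsequence. Thus $h':=h_m$ satisfies $J(h,h')\le\mathsf{Var}_\Phi(u)$.

Now let $H_i:=e^{v_i}F_i-e^{-v_i}G_i$, so that $W_i/\Gamma\le H_i\le\Gamma W_i$. Since $F_{i-1}\ge0\ge G_{i-1}$,

$$\begin{aligned}H_i&=e^{v_i}F_{i-1}-e^{-v_i}G_{i-1}+(e^{v_i}-e^{2u_i-v_i})d_i\\&\le\frac{h_i}{h_{i-1}}H_{i-1}+2\Gamma^3|u_i-v_i|\,|d_i| .\end{aligned}$$

Dividing by $h_i$ and summing gives $H_m/h'\le H_0/h+2\Gamma^5\sum_i|d_i|$. ∎

### SA2.3 Proof of Lemma SA-3

**The curve.** Starting at $0$, place $k$ symmetric tents end to end, the $i$th with height $\delta_i$ and base length $\Phi(\delta_i)$. They fit in $[0,1/4]$. Let $u$ be their sum on $[0,1/2]$, and extend it by $u(1-r)=u(r)$.

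Suppose $u(r)>u(r')$, with $r$ in a tent of height $\delta$, and write $u(r)-u(r')=t\delta$. Between $r$ and $r'$, the function descends by $t\delta$ along one side of that tent. This takes length $t\Phi(\delta)/2\ge\Phi(t\delta)/2$. So $\Phi(|u(r)-u(r')|)$ is at most twice the length of the part of $\{u>0\}$ between $r$ and $r'$. Consequently,

$$\mathsf{Var}_\Phi(u)\le1,\qquad\Phi(|u(r)-u(r')|)\le2|r-r'| .$$

**The perturbation.** Put $y_i:=x_i/\big(8(1+\sum_{j=0}^kx_j)\big)$. Then $y_0\le\varepsilon/8$ and $\sum_iy_i\le1/8$. Define a signed measure $D$ on $[0,1/4]$ by placing

- mass $+y_{i-1}$ at the left foot of tent $i$,
- mass $-y_{i-1}$ at the apex of tent $i$,
- mass $+y_k/2$ at $1/4$.

Extend it to $[0,1]$ by $D\{1-r\}=-D\{r\}$. The total mass of $|D|$ is at most $1/2$.

Let $F(r):=D[0,r]$ and $G(r):=\int_{[0,r]}e^{2u}dD$. Across tent $i$, the pair $(F,G)$ moves as

$$(0,\;y_0-y_{i-1})\to(y_{i-1},\;y_0)\to(0,\;y_0-y_i).$$

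On the right half of $[0,1]$ it retraces its earlier values. Thus $F(1)=G(1)=0$, and

$$F\ge0,\qquad G\le y_0,\qquad F=y_0-G=y_k/2\ \text{ on }[1/4,3/4).\tag{3}$$

**The bandits.** Let $\mu$ be the probability law obtained from $|D|$ by splitting the remaining mass equally between $0$ and $1$. In the bandit $\nu$, set $\mu_1=\mu$ and $\mu_a=\mu+D$ for $a\ge2$. Every arm is observed with probability $s=\sqrt{\underline q}\,e^u$. By (3), arm 1 is dominant and all other gaps equal $\int F\ge y_k/4$.

Since $G(1)=0$, the number $Z:=\int e^{2u}d\mu_a$ does not depend on $a$. It satisfies $1\le Z\le e^{2\bar\delta}<2$. Put

$$\mu'_a:=e^{2u}\mu_a/Z,\qquad s':=\sqrt{\underline q}\,Ze^{-u}.$$

By the choice of $\bar\delta$, both $s$ and $s'$ take values in $[\underline q,1]$. Also $s'\mu'_a=s\mu_a$, so the feedback laws are unchanged.

Given a policy, choose $j\ge2$ with $\mathbb E_\nu[P_j]\le2T/A$. Let $\nu'$ have curve $s'$ and laws $\mu'_a$, except that in arm $j$ a mass $y_0/Z$ is moved from $0$ to $1$. Arm $j$ then dominates every arm $a\ge2$. On $[0,1)$, the distribution function of arm 1 exceeds that of arm $j$ by $(y_0-G)/Z\ge0$. So arm $j$ is dominant in $\nu'$, and by (3) arm 1 has gap at least $y_k/8$. Both bandits lie in the required subclass.

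**Testing.** The feedback laws differ only for arm $j$. There, probability $\sqrt{\underline q}\,y_0$ moves from an observed $0$ to an observed $1$. Under $\nu'$, these two outcomes have probabilities at least $\sqrt{\underline q}/8$ and $\sqrt{\underline q}/4$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $12y_0^2$ per pull.

The divergence between the laws of the two histories is the sum over arms of the expected number of pulls under $\nu$ times the divergence per pull (Lattimore and Szepesvári, 2020, Lemma 15.1). It is therefore at most $(2T/A)\cdot12y_0^2\le1$. The Bretagnolle–Huber inequality (their Theorem 14.2) states that $\mathbb P[B]+\mathbb Q[B^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$. Applied to $B=\{P_1\le T/2\}$, it gives

$$\mathsf{Regret}_T(\pi;\nu)+\mathsf{Regret}_T(\pi;\nu')\ge\frac T2\cdot\frac{y_k}8\cdot\frac1{2e}.\qquad∎$$

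### SA2.4 Proof of Proposition 1

Define $s^\pm(0):=\sqrt{\underline q}/(1\mp2t)$, $s^\pm(1):=\sqrt{\underline q}/(1\pm2t)$, and $s^\pm:=\sqrt{\underline q}$ on $(0,1)$. Both curves lie in $\mathcal S_\Phi$ for small $t>0$. Let arm 1 be Bernoulli with mean $\frac12\pm t$, observed with probability $s^\pm$. Its feedback law does not depend on the sign.

If Assumption 2 is dropped, let all other arms pay $1/2$ and share the curve $s^\pm$. If curves may differ, let them be Bernoulli$(1/2)$ with the constant curve $\sqrt{\underline q}$, so that Assumption 2 holds. In either case the two signs are indistinguishable, and the two regrets sum to $tT$.

Finally, making every arm a copy of arm 1 gives two bandits in $\mathcal C_\Phi$ with the same feedback laws and different means. ∎

### SA2.5 Proof of Lemma 1

**Normalization.** List the points of the two supports in increasing order, with masses $\alpha_i,\beta_i$ for $i\le m$. For a suitable positive multiple $\rho$ of $s/s'$ and some $|\zeta|<1$,

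$$\alpha'_i=(1-\zeta)\rho_i\alpha_i,\qquad\beta'_i=(1+\zeta)\rho_i\beta_i .$$

The averages of $\rho$ under $\alpha$ and $\beta$ lie on either side of $1$, and $\max\rho/\min\rho\le\Gamma^2$. Hence $\rho_i\in[\Gamma^{-2},\Gamma^2]$, $\alpha'_i\le\Gamma^2\alpha_i$ and $\beta'_i\le\Gamma^2\beta_i$. By convexity of $\Phi$, the sequence $u_i:=\frac12\ln\rho_i$ has $\mathsf{Var}_\Phi(u)\le1$.

Reflecting $[0,1]$ and exchanging $\alpha$ with $\beta$ preserves the hypotheses and the quantity to be bounded, and changes the sign of $\zeta$. So assume $\zeta\ge0$, and put $z:=\zeta+\eta\le2$.

**Removing the tolerances.** Define

$$M_i:=\sum_{j\le i}(\alpha_j+\beta_j),\qquad f_i:=\sum_{j\le i}(\beta_j-\alpha_j),\qquad g_i:=\sum_{j\le i}\rho_j(\beta_j-\alpha_j).$$

If $\sqrt x\le\sqrt y+\eta$, then $x-y\le\eta\sqrt{2(x+y)}$. The two dominance hypotheses therefore give

$$f_i\ge-\eta\sqrt{2M_i},\qquad g_i+\zeta\sum_{j\le i}\rho_j(\alpha_j+\beta_j)\le\Gamma\eta\sqrt{2M_i}.$$

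Since $M_i\le\sqrt{2M_i}$, the second inequality implies $g_i\le2\Gamma\eta\sqrt{2M_i}-z\Gamma^{-2}M_i$. Its left side vanishes at $i=m$, so $g_m\ge-2\Gamma^2\zeta$. Set

$$F_i:=f_i+\eta\sqrt{2M_i}\ge0,\qquad d_i:=F_i-F_{i-1},\qquad G_i:=-\frac{9\Gamma^6\eta^2}{z}+\sum_{j\le i}\rho_jd_j .$$

The last sum lies between $g_i$ and $g_i+\Gamma^2\eta\sqrt{2M_i}$. By the inequality of arithmetic and geometric means,

$$G_i\le-\frac{9\Gamma^6\eta^2}{z}+3\Gamma^2\eta\sqrt{2M_i}-\frac{zM_i}{\Gamma^2}\le-\frac{zM_i}{2\Gamma^2}.$$

Lemma SA-2 thus applies to every block of consecutive indices, read in either direction. With $W_i:=F_i-G_i\ge f_i$, the bounds above give

$$W_0\lesssim\frac{\eta^2}z,\qquad W_m\lesssim z,\qquad W_i\ge\frac{zM_i}{2\Gamma^2},\qquad\sum_{j\le i}|d_j|\le M_i+2\eta\le4 .\tag{4}$$

In addition, $W_i\le\Gamma^2W_{i-1}$, because $\rho_iF_i-G_i=\rho_iF_{i-1}-G_{i-1}$.

**Three blocks.** Let $k$ maximize $W_i$, and let $p$ be the first index with $W_p\ge\eta/\Gamma^2$. By (4), $W_k\ge W_m\ge z/\Gamma^2$, so $p$ exists and $p\le k$.

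Next, $W_p\lesssim\eta$. This follows from (4) if $p=0$, and from $W_p\le\Gamma^2W_{p-1}$ otherwise. Using (4) again gives $M_p\lesssim\eta/z$ and $\sum_{i\le p}|d_i|\lesssim\eta/z$.

Let $V_1,V_2,V_3$ be the $\Phi$-variations of $u$ on the index blocks $(0,p]$, $(p,k]$ and $(k,m]$. Their sum is at most $1$. Apply Lemma SA-2 to each block.

1. On $(0,p]$, take $h=\eta$. This gives $h_1$ with $J(\eta,h_1)\le V_1$ and $\eta/\Gamma^2\le W_p\lesssim h_1\eta/z$. Hence $z\lesssim h_1$.
2. On $(p,k]$, take $h=\eta$. This gives $h_2$ with $J(\eta,h_2)\le V_2$ and $W_k\lesssim h_2$.
3. On $(k,m]$, read backwards, take $h=h_1$. This gives $h_3$ with $J(h_1,h_3)\le V_3$ and $W_k\lesssim h_3(z/h_1+1)\lesssim h_3$.

Adding the three bounds on $J$ yields $J(\eta,h_2)+J(\eta,h_3)\le1$. Therefore $\min\{h_2,h_3\}\le\Psi(\eta)$, and $\max_if_i\le W_k\lesssim\Psi(\eta)$. ∎

### SA2.6 Proof of Theorem 1

Work on the event of Lemma SA-1. By Assumption 2, $\widehat\mu^{\,s}_{a^\star,n}\succeq_{\eta_n}\widehat\mu^{\,s}_{a,n}$ for all $a$ and $n$. So $a^\star$ is always defensible and stays active.

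If $N_a\ge2$, then arm $a$ was defensible at stage $n=N_a-1$. Some $s'\in\mathcal S_\Phi$ therefore gives $\widehat\mu^{\,s'}_{a,n}\succeq_{\eta_n}\widehat\mu^{\,s'}_{a^\star,n}$. If $\eta_n\le1$, apply Lemma 1 with $\alpha=\widehat\mu^{\,s}_{a^\star,n}$ and $\beta=\widehat\mu^{\,s}_{a,n}$. By Lemma SA-1, the distribution functions of these two laws are uniformly within $\eta_n$ of the true ones. Using (1),

$$\Delta_a\le\mathsf{KS}_a\lesssim\Psi(\eta_n)+\eta_n\lesssim\Psi\big(\sqrt{\ell/N_a}\big).$$

If $\eta_n>1$ or $N_a=1$, the right side is $\gtrsim1$ by (1), so the final bound holds trivially.

By (1) again, $\Psi(\sqrt{\ell/N_a})\le\Psi(\varepsilon\sqrt\ell)\big(1+1/(\varepsilon\sqrt{N_a})\big)$. The Cauchy–Schwarz inequality then gives

$$\sum_a\mathsf{KS}_aN_a\lesssim\Psi(\varepsilon\sqrt\ell)\Big(T+\frac{\sqrt{AT}}\varepsilon\Big)=2T\,\Psi(\varepsilon\sqrt\ell).$$

The complementary event adds at most $1\le T\Psi(\varepsilon\sqrt\ell)$ to the expectation. The result follows from (2) and (1). ∎

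### SA2.7 Proof of Theorem 2

Each part applies Lemma SA-3 with a different choice of heights.

**(a)** Take $x_0=\varepsilon$ and $\delta_i=\bar\delta x_{i-1}$. The sequence $x_i$ increases to infinity. Let $k$ be the last index with $x_k\le\overline\Psi$, so that $x_k\ge e^{-1/2}\overline\Psi$. For $i\le k$,

$$\Phi(\delta_i)\le\delta_i\frac{\Phi(x_{i-1})}{x_{i-1}}\le\frac12J(x_{i-1},x_i).$$

Hence $\sum_i\Phi(\delta_i)\le\frac12J(\varepsilon,\Psi(\varepsilon))=\frac14$. Moreover,

$$\sum_{i<k}x_i=\frac1{\bar\delta}\sum_{i\le k}\delta_i=\frac{\ln(x_k/\varepsilon)}{2\bar\delta}.$$

Thus $1+\sum_{i\le k}x_i\lesssim\ln(e\overline\Psi/\varepsilon)$, which gives the claim.

**(b)** Take $x_0=\varepsilon$, $\delta_i=\bar\delta$ and $k=\lfloor V/(4\bar\delta)\rfloor$. Then $\sum_i\Phi(\delta_i)\le\frac14$ and $x_k\ge e^{(V-1)/2}\varepsilon$. The sequence is geometric, so $\sum_ix_i\lesssim x_k$. The regret is therefore $\gtrsim T\min\{1,x_k\}$.

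**(c)** Choose $\bar z\in(0,1]$ with $J(0,\bar z)\le\frac14$. Put

$$z_0=\bar z\sqrt\varepsilon,\qquad\delta_i=\bar\delta z_{i-1},\qquad z_i=z_{i-1}e^{\delta_i},\qquad x_i=z_i^2 .$$

Let $k$ be the last index with $z_k\le\bar z$, so that $x_k\ge e^{-1/2}\bar z^2$. As in (a), $\Phi(\delta_i)\le J(z_{i-1},z_i)$, and these terms sum to at most $\frac14$. Since $z_i-z_{i-1}\ge\bar\delta x_{i-1}$, one has $\sum_{i<k}x_i\le1/\bar\delta$. The regret is therefore $\gtrsim\bar z^2T$. ∎

### SA2.8 Proof of Corollary 1

If $J(0,1)=\infty$, then $\Psi(\varepsilon\sqrt\ell)\to0$ as $T\to\infty$, and Theorem 1 applies. Otherwise Theorem 2(c) applies.

For the second statement, take $\Phi=\omega^{-1}$. Every curve whose logarithm has modulus $\omega$ lies in $\mathcal S_\Phi$. Conversely, the log curves in the subclass of Theorem 2 for the gauge $2\Phi$ have modulus $\omega$. So the same dichotomy holds.

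It remains to compare the two integrals. The substitution $h=\Phi(x)$ turns $dh/\omega(h)$ into $\Phi'(x)\,dx/x$. Convexity gives $\Phi(x)/x\le\Phi'(x)\le\Phi(2x)/x$ almost everywhere, so the integrals diverge together. ∎

### SA2.9 Proof of Theorem 3

**Upper bounds.** The reward $R_{a^\star}$ has the law of $R_a+\Delta_a$. Under this shift, the first logarithm in $I_a$ rises by at least $\lambda\Delta_a-L\Delta_a^\gamma$, and the second falls by at least that amount. Hence

$$I_{a^\star}-I_a\ge\lambda\Delta_a\qquad\text{whenever }\Delta_a\ge\Delta_0,$$

where $\Delta_0:=0$ in case (a) and $\Delta_0:=(2L/\lambda)^{1/(1-\gamma)}$ in case (b).

Each of $e^{\pm\lambda Y}$ takes values in an interval whose length is at most $e^\lambda$ times its left endpoint. By Hoeffding's inequality and a union bound, the first term of the index is within $b_n:=e^\lambda\sqrt{2\ell/n}$ of $I_a$ for all $a$ and $n\le T$, except with probability $4ATe^{-\ell}\le1/T$.

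On this event, an arm pulled after $n\ge1$ observations satisfies $I_{a^\star}-I_a\le2b_n$. Taking $n=N_a-1$ and using the Cauchy–Schwarz inequality gives

$$\sum_a\Delta_aN_a\le T\Delta_0+A+\frac{2e^\lambda}{\lambda}\sqrt{2\ell AT}.$$

Together with (2), this proves (a). In case (b), the last two terms are $\widetilde O(T^{7/8})$, and the first has the claimed order.

**Lower bound.** For an integer $k\ge1$, put $\Delta:=1/(4k+2)$ and $\delta:=L\Delta^\gamma/2$. Choose the smallest $k$ with $\delta k\ge\ln(2T)$. Since $\delta k\asymp k^{1-\gamma}$, this gives $\Delta\asymp(\ln T)^{-1/(1-\gamma)}$. For large $T$, also $\delta\le\frac12\ln\Gamma$.

Let $\xi$ equal $2j\Delta$ with probability $ce^{-\delta|j|}$ for $|j|\le k$, where $c\le1$ is the normalizing constant. In the bandits $\nu^\pm$, arm 1 pays $\frac12\pm\Delta+\xi$ and all other arms pay $\frac12+\xi$. The observation probability is $\sqrt{\underline q}$ in $\nu^+$ and $\sqrt{\underline q}\,e^u$ in $\nu^-$. Here $u$ interpolates linearly between the values

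$$u\big(\tfrac12+2j\Delta\big)=0,\qquad u\big(\tfrac12+(2j+1)\Delta\big)=\delta(|j+1|-|j|).$$

Then $|u|\le\delta$ and $|u(r)-u(r')|\le2\delta\min\{1,|r-r'|/\Delta\}\le L|r-r'|^\gamma$. Both bandits therefore lie in $\mathcal C^{\mathsf{add}}_{\gamma,L}$.

Arms $a\ge2$ have the same feedback law in the two bandits. Arm 1 displays the value $\frac12+(2j+1)\Delta$ with probability $\sqrt{\underline q}\,ce^{-\delta|j|}$, for $-k\le j\le k$ in $\nu^+$ and for $-k-1\le j\le k-1$ in $\nu^-$. Its two feedback laws are thus within $e^{-\delta k}\le1/(2T)$ in total variation. By coupling, the laws of the two histories are within $1/2$. It follows that

$$\mathsf{Regret}_T(\pi;\nu^+)+\mathsf{Regret}_T(\pi;\nu^-)=\Delta\big(T-\mathbb E_{\nu^+}[P_1]+\mathbb E_{\nu^-}[P_1]\big)\ge\frac{T\Delta}2 .\qquad∎$$
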